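# A Short Proof of the Optimal Tracking Performance Formula for Control over Bandwidth-Limited Colored Noise Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan, Chen, Feng and Li gave a formula for the least weighted sum of tracking error and control energy when a multivariable plant tracks a Brownian motion over a bandwidth-limited channel with colored Gaussian noise. This paper gives a short proof. One orthogonality relation yields both the optimal reference response and its cost, which is a derivative at the origin. The product rule and a partial fraction expansion then give the formula. The setting is theirs: a square invertible plant with integral action, a scalar channel filter causing no unstable cancellation, distinct nonminimum phase zeros, and invertible minimum phase noise shaping. The printed statement needs four amendments, which we justify. They concern a normalization, an index, the multiplicity of channel zeros, and strict properness of the noise filter when control is penalized.

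**Index Terms.** Networked control systems, performance limitation, inner functions, colored noise.

## I. Introduction

Nonminimum phase (NMP) zeros limit how well a feedback system can follow a step [2], [3]. Chen, Hara and Chen [4] showed that when control energy is also penalized, the limit contains a logarithmic integral involving the plant gain at all frequencies. Single-input plants were treated further in [5], and expressions in terms of sums of roots appear in [6].

A communication channel adds constraints of its own [7], [8]. Guan, Chen, Feng and Li [1] combined the two subjects. Their main result, Theorem 1 of [1], gives the optimal cost of a multi-input multi-output loop closed over a bandwidth-limited additive colored Gaussian noise channel. Their proof follows [4], and the two are the closest earlier work. It first splits off the cost of an allpass factor. It then embeds an inner factor in a larger isometry, computes two residual matrices, and evaluates their norms through two integral lemmas from [4]. A further lemma expands products of allpass factors for the noise term. Later work reuses the isometry [9] and the expansion lemma [10].

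We prove the theorem, amended as in Remark 1 and under Assumptions A1–A4 below, without these devices. We write down the optimal reference response and check one orthogonality relation. Applied to an arbitrary test function, the relation proves optimality. Applied to one particular test function, it gives the cost as a derivative at $s=0$. The zero terms of the formula then come from the product rule, and the logarithmic integral comes from factoring a scalar rational function. The proof also covers zeros at infinity and on the imaginary axis, where the infimum need not be attained.

The ingredients have classical sources. The error function in Lemma 2 is a matrix version of the boundary reproducing kernel of Ahern and Clark [11], whose squared norm is an angular derivative. Lemma 3 is a Bode-type identity [12], [4], and such integrals are related to sums over poles and zeros in [13]. Lemma 1 is a form of the usual roll-off argument [15]. For the noise term we use the same projection as [1], with ordinary partial fractions in place of its expansion lemma. Our contribution is the shorter route to the formula and the corrected statement.

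Section II collects notation and three lemmas. Section III states and proves the theorem. Section IV works out an example, and Section V concludes.

## II. Preliminaries

Let $\mathbb C_+$ and $\mathbb C_-$ be the open right and left half planes. For a real rational matrix $A$, put $A^\sim(s)=A^T(-s)$. The space $L_2$ has the inner product
$$\langle A,B\rangle=\frac1{2\pi}\int_{-\infty}^{\infty}\operatorname{tr}\{A^H(\mathrm j\omega)B(\mathrm j\omega)\}\,d\omega .$$
A rational matrix lies in $L_2$ exactly when it is strictly proper and has no imaginary pole. It then lies in $H_2$ if it has no pole in $\mathbb C_+$, and in $H_2^\perp$ if it has no pole in $\mathbb C_-$. For a constant matrix $A$, Cauchy's formula reads
$$\Big\langle \frac{A}{s+\delta},E\Big\rangle=\operatorname{tr}\{A^HE(\delta)\},\qquad E\in H_2,\ \delta>0. \tag{1}$$

We write $\mathbb RH_\infty$ for the stable proper real rational matrices. We write $\mathcal R_+$ for the larger class of real rational matrices with no pole in $\mathbb C_+$, so poles on the imaginary axis and at infinity are allowed. A matrix $G\in\mathbb RH_\infty$ is *inner* if $G^\sim G=I$. A square matrix in $\mathbb RH_\infty$ is *minimum phase* if its determinant has no zero in $\mathbb C_+$. Its inverse then lies in $\mathcal R_+$.

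We use the standard inner–outer factorization [14], [15]. Every nonzero $W\in\mathbb RH_\infty$ is a product $W_iW_o$, where $W_i$ is inner and $W_o\in\mathbb RH_\infty$ has a right inverse in $\mathcal R_+$. If $W$ has full column normal rank, then $W_o$ is square and minimum phase. The factors are unique up to a constant unitary matrix, also when complex coefficients are allowed.

The first lemma lets us invert minimum phase factors freely.

**Lemma 1.** *Let $T,A,B$ be real rational and $\Lambda(S)=\|T-ASB\|_2^2$. If $\Lambda(S_0)<\infty$ for some $S_0\in\mathbb RH_\infty$, then $\Lambda$ has the same infimum over $\mathbb RH_\infty$ as over $\mathcal R_+$.*

*Proof.* Take $S\in\mathcal R_+$ with $\Lambda(S)<\infty$. Let $\mathrm j\nu_i$ be its imaginary poles, with multiplicity, and choose $k\ge0$ so that $S/s^k$ is proper. For $\delta>0$ put
$$\rho_\delta(s)=\frac1{(1+\delta s)^k}\prod_i\frac{s-\mathrm j\nu_i}{s-\mathrm j\nu_i+\delta}.$$
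Then $S_\delta=(1-\rho_\delta)S_0+\rho_\delta S\in\mathbb RH_\infty$, and
$$T-AS_\delta B=(1-\rho_\delta)(T-AS_0B)+\rho_\delta(T-ASB).$$
On the imaginary axis, $|\rho_\delta|\le1$ and $\rho_\delta\to1$ almost everywhere as $\delta\downarrow0$. Dominated convergence gives $\Lambda(S_\delta)\to\Lambda(S)$. ∎

The second lemma is the main step.

**Lemma 2.** *Let $G$ be inner, not necessarily square, and let $U$ be a real constant matrix. Then*
$$\min_{\Gamma\in\mathcal R_+}\Big\|\big(G(0)-G\Gamma\big)\frac Us\Big\|_2^2=-\operatorname{tr}\{U^TG^T(0)G'(0)U\}.$$

*Proof.* Let $E=(G(0)-G)U/s\in H_2$. The function $G^\sim E=(G^\sim G(0)-I)U/s$ is strictly proper. It has no pole at $0$, since $G^T(0)G(0)=I$, so all its poles are in $\mathbb C_+$. Hence
$$\langle G\Phi,E\rangle=\langle\Phi,G^\sim E\rangle=0\qquad\text{for all }\Phi\in H_2. \tag{2}$$

The function inside the norm is $E+G\Phi$ with $\Phi=(I-\Gamma)U/s$. If its norm is finite, then $\Phi\in L_2$, and $\Phi\in H_2$ because it has no pole in $\mathbb C_+$. By (2) the squared norm is $\|E\|_2^2+\|\Phi\|_2^2$. The minimum is therefore $\|E\|_2^2$, attained at $\Gamma=I$.

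Now take $\Phi=U/(s+\delta)$ in (2). Since $GU=G(0)U-sE$, formula (1) gives
$$\Big\langle\frac{s}{s+\delta}E,E\Big\rangle=\operatorname{tr}\{U^TG^T(0)E(\delta)\}.$$
As $\delta\downarrow0$, the left side tends to $\|E\|_2^2$ by dominated convergence, and $E(\delta)\to-G'(0)U$. ∎

The last lemma converts a derivative into the integral form used in [1].

**Lemma 3.** *Let $f\in\mathbb RH_\infty$ be scalar with $f(0)\neq0$. Let $s_1,\dots,s_{N_s}$ be its zeros in $\mathbb C_+$, with multiplicity. Then*
$$-\frac{f'(0)}{2f(0)}=\sum_{i=1}^{N_s}\frac{\operatorname{Re}s_i}{|s_i|^2}-\frac1\pi\int_0^\infty\log\Big|\frac{f(\mathrm j\omega)}{f(0)}\Big|\frac{d\omega}{\omega^2}.$$

*Proof.* For $c=\alpha+\mathrm j\beta$, the substitution $x=1/\omega$ gives
$$\int_0^\infty\log|1+c^2\omega^2|\frac{d\omega}{\omega^2}=\lim_{T\to\infty}\int_{-T}^T\big(\log|x-\beta+\mathrm j\alpha|-\log|x|\big)dx .$$
Deleting $\beta$ changes the last integral by $O(1/T)$. The limit is thus $\int_0^\infty\log(1+\alpha^2/x^2)\,dx=\pi|\alpha|$.

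Write $f(s)/f(0)=\prod_k(1-c_ks)^{\mu_k}$, with $\mu_k=1$ for a zero and $\mu_k=-1$ for a pole. Since $f$ is real, $|f(\mathrm j\omega)/f(0)|^2=\prod_k|1+c_k^2\omega^2|^{\mu_k}$. Therefore
$$-\frac{f'(0)}{f(0)}=\sum_k\mu_k\operatorname{Re}c_k,\qquad \frac2\pi\int_0^\infty\log\Big|\frac{f(\mathrm j\omega)}{f(0)}\Big|\frac{d\omega}{\omega^2}=\sum_k\mu_k|\operatorname{Re}c_k| .$$
Add the two identities. Only the terms with $\operatorname{Re}c_k>0$ survive, and these are the terms $c_k=1/s_i$. ∎

## III. Tracking Performance Limitations

The loop studied in [1] is
$$y=Pu_c,\qquad u_c=F(K_1r+K_2y)+Hn .$$
The plant $P$ is a real rational $l\times l$ matrix. The filter $F=\varphi I$, with $\varphi\in\mathbb RH_\infty$ scalar, models the bandwidth, and $H\in\mathbb RH_\infty$ colors the noise. The reference $r$ is integrated white noise of intensity $U^2$, where $U=\operatorname{diag}(\sigma_1,\dots,\sigma_l)\ne0$. The noise $n$ is white, is uncorrelated with $r$, and has intensity $V^2$, where $V=\operatorname{diag}(\gamma_1,\dots,\gamma_l)$. For $0\le\epsilon\le1$, the performance index is the steady-state value of
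$$J=\mathbb E\big[(1-\epsilon)\|r-y\|^2+\epsilon\|u_c\|^2\big].$$

We assume the following.

- **A1.** $P=P_o/s^q$ with $q\ge1$. Here $P_o$ is proper and invertible and has no zero at $0$, that is, $P_o^{-1}$ has no pole there.
- **A2.** There is no unstable cancellation between $P$ and $F$. Thus $P=N_0M^{-1}$ and $PF=NM^{-1}=\tilde M^{-1}\tilde N$, where $N=\varphi N_0$, all factors lie in $\mathbb RH_\infty$, and
$$\begin{bmatrix}\tilde X&-\tilde Y\\-\tilde N&\tilde M\end{bmatrix}\begin{bmatrix}M&Y\\N&X\end{bmatrix}=I \tag{3}$$
for some $X,Y,\tilde X,\tilde Y\in\mathbb RH_\infty$.
- **A3.** The $n_z$ zeros of $P$ and the $n_f$ zeros of $\varphi$ in $\mathbb C_+$ are simple and distinct. They are denoted $z_1,\dots,z_m$, with $m=n_z+n_f$.
- **A4.** $HV$ is minimum phase, and $\epsilon H(\infty)=0$.

Remark 1 explains why A4 is no restriction relative to [1].

By the Youla parametrization [15], the stabilizing two-parameter controllers are
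$$[K_1\ \ K_2]=(\tilde X-R\tilde N)^{-1}[\,Q\ \ \ \tilde Y-R\tilde M\,],\qquad Q,R\in\mathbb RH_\infty .$$
From (3) we get $u_c=FMQr+M(\tilde X-R\tilde N)Hn$. Evaluating $J$ through spectral densities, as in [1], gives $J=J_U(Q)+J_V(R)$, where
$$J_U=\left\|\begin{bmatrix}\sqrt{1-\epsilon}\,(I-NQ)\\ \sqrt\epsilon\,FMQ\end{bmatrix}\frac Us\right\|_2^2,\qquad J_V=\left\|\begin{bmatrix}\sqrt{1-\epsilon}\,N_0\\ \sqrt\epsilon\,M\end{bmatrix}(\tilde X-R\tilde N)HV\right\|_2^2 .$$
The optimal performance $J^*$ is the infimum of $J$ over these controllers. It is the sum $J_U^*+J_V^*$ of the two separate infima.

The formula for $J^*$ is expressed through the following factorizations. First, take the inner–outer factorizations
$$\begin{bmatrix}\sqrt{1-\epsilon}\,N\\ \sqrt\epsilon\,FM\end{bmatrix}=\Theta_i\Theta_o,\qquad \begin{bmatrix}\sqrt{1-\epsilon}\,N_0\\ \sqrt\epsilon\,M\end{bmatrix}=\Delta_i\Delta_o . \tag{4}$$
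In [1] each block is first replaced by its minimum phase part, which does not change the outer factors.

Second, extract the zeros $z_i$ one at a time to get
$$N=L_1\cdots L_m\,N_m,\qquad \tilde NHV=CD,\qquad D=D_m\cdots D_1 .$$
Here $N_m$ and $C$ are minimum phase (the subscript in $N_m$ is a label), and
$$L_i=I-\frac{2\operatorname{Re}z_i}{z_i}\,\frac{s}{s+\bar z_i}\,\Pi_i,\qquad D_i^{-1}=I+\frac{2\operatorname{Re}z_i}{s-z_i}\,\Omega_i . \tag{5}$$
At a zero of $P$, we have $\Pi_i=\eta_i\eta_i^H$ and $\Omega_i=\omega_i\omega_i^H$ for unit direction vectors $\eta_i,\omega_i$. These are the allpass factors of [1]. At a zero of $\varphi$, both $N$ and $\tilde N$ vanish entirely, so $\Pi_i=\Omega_i=I$. The products $L_1\cdots L_m$ and $D$ equal $I$ at $0$ and at $\infty$ respectively. By uniqueness of the inner factor they are real, and so are $N_m$ and $C$.

Finally, define
$$D_i^l=D_1^{-1}\cdots D_{i-1}^{-1},\qquad D_i^r=D_{i+1}^{-1}\cdots D_m^{-1},\qquad O=\Delta_o\tilde XH,$$
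$$A_i=O(z_i)VD_i^l(z_i)\,\Omega_i\,D_i^r(z_i),$$
and, for $\epsilon<1$,
$$f(s)=(1-\epsilon)\operatorname{tr}\{U^TN_m(s)\Theta_o^{-1}(s)\Theta_o^{-T}(0)N_m^T(0)U\}.$$

**Theorem 1** (Theorem 1 of [1], amended). *Assume A1–A4. For $\epsilon<1$ we have $f\in\mathbb RH_\infty$ and $f(0)=\sum_j\sigma_j^2$. If $s_1,\dots,s_{N_s}$ are the zeros of $f$ in $\mathbb C_+$, with multiplicity, then*
$$\begin{aligned}J^*={}&2(1-\epsilon)\Bigg[\sum_{i=1}^{m}\frac{\operatorname{Re}z_i}{|z_i|^2}\operatorname{tr}\{U\Pi_iU\}+\Big(\sum_{j=1}^l\sigma_j^2\Big)\Bigg(\sum_{i=1}^{N_s}\frac{\operatorname{Re}s_i}{|s_i|^2}-\frac1\pi\int_0^\infty\log\Big|\frac{f(\mathrm j\omega)}{f(0)}\Big|\frac{d\omega}{\omega^2}\Bigg)\Bigg]\\&+\sum_{i,j=1}^m\frac{4\operatorname{Re}z_i\operatorname{Re}z_j}{\bar z_i+z_j}\operatorname{tr}\{A_i^HA_j\}.\end{aligned}\tag{6}$$
*For $\epsilon=1$, $J^*$ equals the last sum alone. If $z_i$ is not a pole of $P$, then $O(z_i)$ may be replaced by $\Delta_o(z_i)M^{-1}(z_i)H(z_i)$.*

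For rank-one projections, the traces in (6) expand into the expressions of [1]. With $e_j$ the coordinate vectors,
$$\operatorname{tr}\{U\Pi_iU\}=\sum_{j=1}^l\sigma_j^2\cos^2\angle(\eta_i,e_j),$$
$$\operatorname{tr}\{A_i^HA_j\}=\omega_j^HD_j^r(z_j)D_i^{rH}(z_i)\omega_i\cdot\omega_i^HD_i^{lH}(z_i)V^HO^H(z_i)O(z_j)VD_j^l(z_j)\omega_j .$$

*Proof.* By A1, $M=s^qP_o^{-1}N_0$ vanishes at $0$. Then (3) gives $-\tilde Y(0)N(0)=I$, so $N(0)$ is invertible and $J_U(N^{-1}(0))<\infty$. Also $J_V(0)<\infty$, because $N_0$ and $\epsilon H$ are strictly proper. By Lemma 1 we may let $Q$ and $R$ range over $\mathcal R_+$.

*The reference term.* If $\epsilon=1$, then $Q=0$ gives $J_U^*=0$. Let $\epsilon<1$. At $s=0$, (4) gives $\Theta_o^T(0)\Theta_o(0)=(1-\epsilon)N^T(0)N(0)$. Hence $(1-\epsilon)^{-1/2}\Theta_o(0)N^{-1}(0)$ is an orthogonal matrix. Put
$$Q_*=\Theta_o^{-1}\Theta_o(0)N^{-1}(0)=(1-\epsilon)\Theta_o^{-1}\Theta_o^{-T}(0)N^T(0),$$
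$$G=\begin{bmatrix}N\\ \sqrt{\epsilon/(1-\epsilon)}\,FM\end{bmatrix}Q_* .$$
The matrix $G$ is $\Theta_i$ times that orthogonal matrix, so it is inner. Moreover $G(0)=[\,I\ \ 0\,]^T$.

Both $Q_*$ and $Q_*^{-1}$ lie in $\mathcal R_+$, so $Q=Q_*\Gamma$ is a bijective change of variable on $\mathcal R_+$. It turns $J_U$ into $(1-\epsilon)\|(G(0)-G\Gamma)U/s\|_2^2$. Lemma 2 gives
$$J_U^*=-(1-\epsilon)\operatorname{tr}\{U(NQ_*)'(0)\,U\}. \tag{7}$$

Now $NQ_*=L_1\cdots L_m\,(N_mQ_*)$, and each of these $m+1$ factors equals $I$ at $0$. By (5), $L_i'(0)=-2\operatorname{Re}z_i\,|z_i|^{-2}\,\Pi_i$. Since $N_m(0)=N(0)$, we have $f=\operatorname{tr}\{UN_mQ_*U\}$. The product rule therefore yields
$$J_U^*=(1-\epsilon)\Big[2\sum_{i=1}^m\frac{\operatorname{Re}z_i}{|z_i|^2}\operatorname{tr}\{U\Pi_iU\}-f'(0)\Big].$$
The matrix $N_mQ_*$ lies in $\mathcal R_+$. On the imaginary axis it has the same norm as $NQ_*$, a block of $G$, so it is bounded there. Thus $f\in\mathbb RH_\infty$, and $f(0)=\operatorname{tr}U^2$. Lemma 3 now gives the first line of (6).

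*The noise term.* Let $Z=OVD^{-1}$. Since $\Delta_i$ and $D$ preserve norms,
$$J_V(R)=\|Z-\Delta_oRC\|_2^2 ,$$
and $Z\in L_2$ because $J_V(0)<\infty$. Write $Z=Z_-+Z_+$ with $Z_-\in H_2^\perp$ and $Z_+\in H_2$. Both parts are real rational.

Whenever $J_V(R)$ is finite, $Z_+-\Delta_oRC$ lies in $H_2$, so $J_V(R)\ge\|Z_-\|_2^2$. Equality holds at $R=\Delta_o^{-1}Z_+C^{-1}\in\mathcal R_+$. Hence $J_V^*=\|Z_-\|_2^2$.

By (5) and A3, the poles of $Z$ in $\mathbb C_+$ are at most simple poles at the $z_i$, and
$$Z_-=\sum_{i=1}^m\frac{2\operatorname{Re}z_i}{s-z_i}A_i .$$
Since $\langle(s-z_i)^{-1},(s-z_j)^{-1}\rangle=1/(\bar z_i+z_j)$, the norm $\|Z_-\|_2^2$ is the second line of (6).

Finally, multiplying the factors of (3) in the opposite order gives $M\tilde X-Y\tilde N=I$. Hence $Z=\Delta_oM^{-1}HVD^{-1}+\Delta_oM^{-1}YC$. If $z_i$ is not a pole of $P$, the last term is analytic at $z_i$ and does not affect the residue. ∎

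**Remark 1.** The statement printed in [1] needs four amendments.

1. It has $\log|f(\mathrm j\omega)|$ in place of $\log|f(\mathrm j\omega)/f(0)|$. That integral diverges at $\omega=0$ unless $\sum_j\sigma_j^2=1$, in which case the two agree.
2. It has $D_i^r(z_j)$ in place of $D_j^r(z_j)$. For $j>i$, the former contains $D_j^{-1}$ evaluated at its pole.
3. It uses rank-one factors at the zeros of $\varphi$ too. This agrees with (5) when $l=1$ or $n_f=0$. Otherwise such a zero has multiplicity $l>1$, and removing one rank-one factor leaves $N_m$ and $C$ nonminimum phase.
4. It omits the condition $\epsilon H(\infty)=0$. Since $\tilde N(\infty)=0$, we have $M(\tilde X-R\tilde N)\to I$ at infinity for every $R\in\mathbb RH_\infty$. So if $\epsilon H(\infty)V\ne0$, every stabilizing controller has $J=\infty$. In that case (6) is still the limit, as $\delta\downarrow0$, of the optimal cost for the filter $H/(1+\delta s)$. Indeed, this change only divides $A_i$ by $1+\delta z_i$.

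The requirement that $HV$ be minimum phase is implicit in [1]. It follows by taking determinants in the factorization $\tilde NHV=CD$, through which the formula there is defined.

The proof also gives the optimal cost for repeated zeros and for singular or NMP noise filters.

**Corollary 1.** *Assume A1, A2, $\epsilon<1$, $HV\neq0$ and $\epsilon H(\infty)V=0$. By the transposed inner–outer factorization, write $\tilde NHV=CD$, where $DD^\sim=I$ and $C$ has a left inverse $C^+\in\mathcal R_+$. Let $Z_-$ be the $H_2^\perp$ part of $Z=OVD^\sim$. Then*
$$J^*=-(1-\epsilon)\operatorname{tr}\{U(NQ_*)'(0)\,U\}+\|Z_-\|_2^2 .$$

*Proof.* The derivation of (7) used only A1 and A2. Since $HV=\tilde N^{-1}CD$, we have $ZD=OV$. So again $J_V(R)=\|Z-\Delta_oRC\|_2^2$, and $J_V(0)<\infty$. The argument for the noise term applies with $C^+$ in place of $C^{-1}$. ∎

**Corollary 2.** *Let $\psi\in\mathbb RH_\infty$ be scalar and minimum phase. Suppose that A1–A4 hold for both $F$ and $\psi F$, and that no $z_i$ is a pole of $P$. Then the two channels give the same $J^*$.*

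*Proof.* Replacing $F$ by $\psi F$ multiplies $N_m$, $\Theta_o$ and $C$ by $\psi$. It leaves $L_i$, $D_i$, $M$, $\Delta_o$ and $f$ unchanged. Apply (6) with $O(z_i)=\Delta_o(z_i)M^{-1}(z_i)H(z_i)$. ∎

## IV. Numerical Studies

We evaluate the example of [1] in closed form. It is
$$P=\frac{s-k}{s(s+1)},\qquad F=\frac{f_c}{s+f_c},\qquad H=\frac h{s+h},\qquad k,f_c,h>0 .$$
Let $0<\epsilon<1$, and put
$$a=\sqrt{1-\epsilon},\qquad b=\sqrt\epsilon,\qquad c=\sqrt{1+2abk},\qquad d(s)=bs^2+cs+ak .$$
Take $N_0=(s-k)/(s+1)^2$ and $M=s/(s+1)$. Then $\Delta_o=d/(s+1)^2$, $\Theta_o=F\Delta_o$ and $f=\sigma^2a(s+k)/d$. The only NMP zero is $z_1=k$, and Theorem 1 with Lemma 3 gives
$$J^*=\sigma^2\,\frac{a(a+c)}{k}+2k\gamma^2\left(\frac{(a+c+bk)\,h}{(k+1)(k+h)}\right)^2 . \tag{8}$$
For $k=2$, $\epsilon=0.5$, $\sigma=1$, $\gamma=0.8$ and $h=4$, the two terms are approximately $0.862$ and $1.877$.

The first term can be checked in state space. Realize $P$ as $\ddot\xi+\dot\xi=u_c$, $y=\dot\xi-k\xi$, and put $x=\xi+1/k$. For a unit step, the cost is
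$$\int_0^\infty\big(a^2(kx-\dot x)^2+b^2u_c^2\big)dt=\frac{a^2}k+\int_0^\infty\big(a^2k^2x^2+a^2\dot x^2+b^2u_c^2\big)dt,$$
with $x(0)=1/k$ and $\dot x(0)=0$. The Riccati equation for the last integral has the stabilizing solution $p_{11}=akc$, $p_{12}=abk$, $p_{22}=b(c-b)$. The minimum is $a^2/k+p_{11}/k^2=a(a+c)/k$, in agreement with (8).

The cost (8) increases with the noise cutoff $h$. As Corollary 2 predicts, it does not depend on the channel cutoff $f_c$, although the simulation discussion in [1] reports such a dependence. The reason is that the index penalizes the signal after the filter $F$, so the controller can approximately invert a minimum phase $F$ at no cost.

## V. Conclusions

Under A1–A4, the amended formula of [1] follows from one orthogonality relation, the product rule and partial fractions. The reference cost is a derivative at the origin of the optimal closed-loop response. The noise cost is the squared norm of the antistable part of one rational matrix. These two descriptions remain valid for repeated zeros and general stable noise filters, provided $\epsilon H(\infty)V=0$. A natural next case is a channel with a different filter in each coordinate, where $F$ no longer commutes with the plant factors.

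## References

[1] Z.-H. Guan, C.-Y. Chen, G. Feng, and T. Li, "Optimal tracking performance limitation of networked control systems with limited bandwidth and additive colored white Gaussian noise," arXiv:1702.02096, 2017.

[2] L. Qiu and E. J. Davison, "Performance limitations of non-minimum phase systems in the servomechanism problem," *Automatica*, vol. 29, no. 2, pp. 337–349, 1993.

[3] J. Chen, L. Qiu, and O. Toker, "Limitations on maximal tracking accuracy," *IEEE Trans. Automat. Control*, vol. 45, no. 2, pp. 326–331, 2000.

[4] J. Chen, S. Hara, and G. Chen, "Best tracking and regulation performance under control energy constraint," *IEEE Trans. Automat. Control*, vol. 48, no. 8, pp. 1320–1336, 2003.

[5] S. Hara and T. Bakhtiar, "$H_2$ tracking performance limitations for SIMO feedback systems: A unified approach to control input penalty case," Tech. Rep. METR 2006-33, University of Tokyo, 2006.

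[6] M. Kanno, S. Hara, H. Anai, and K. Yokoyama, "Sum of roots, polynomial spectral factorization, and control performance limitations," Tech. Rep. METR 2007-51, University of Tokyo, 2007.

[7] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Automat. Control*, vol. 52, no. 8, pp. 1391–1403, 2007.

[8] A. J. Rojas, J. H. Braslavsky, and R. H. Middleton, "Fundamental limitations in control over a communication channel," *Automatica*, vol. 44, no. 12, pp. 3147–3151, 2008.

[9] C.-Y. Chen, B. Hu, Z.-H. Guan, M. Chi, and D.-X. He, "Optimal tracking performance of control systems with two-channel constraints," arXiv:1702.02080, 2017.

[10] C.-Y. Chen, W. Gui, L. Wu, Z. Liu, and H. Yan, "Tracking performance limitations of MIMO networked control systems with multiple communication constraints," arXiv:1904.12660, 2019.

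[11] P. R. Ahern and D. N. Clark, "Radial limits and invariant subspaces," *Amer. J. Math.*, vol. 92, pp. 332–342, 1970.

[12] R. H. Middleton, "Trade-offs in linear control system design," *Automatica*, vol. 27, no. 2, pp. 281–292, 1991.

[13] A. Emami-Naeini and D. de Roover, "Bode's sensitivity integral constraints: The waterbed effect revisited," arXiv:1902.11302, 2019.

[14] B. A. Francis, *A Course in $H_\infty$ Control Theory*. Berlin: Springer-Verlag, 1987.

[15] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*. Cambridge, MA: MIT Press, 1985.
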